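\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\epsilon}
\newcommand{\bk}[2]{\langle #1,#2\rangle}

\title{Limits of tractability for LQ-type stochastic control in convex and double-well potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing the value $W$ of steering a reversible diffusion on $\R^d$ into a half-space, at temperature $\eps$, with a constant running cost and a quadratic penalty on the force. Let the potential be strongly convex with condition number $\kappa$, and put $q=(\kappa-1)/(\kappa+1)$ and $K=1/(1-q^2)$. When $W/\eps$ is large compared with the logarithm of the problem size, a line sampling estimator approximates $W$ within the factor $K(1+o(1))$ in polynomial time, and within $1+o(1)$ from $\exp((q^2+o(1))W/\eps)$ trajectories. We prove matching worst-case lower bounds at temperatures of order $1/d$. For an absolute constant $c>0$ and every $\kappa>1$, beating the factor $1+c(K-1)$ is NP-hard, and no algorithm that queries the potential has an exponent below $cq^2$. As $\kappa\to\infty$, the best possible exponent tends to that of direct sampling. For double wells that are strongly convex except in one known coordinate, with all critical points given, approximation within any constant factor is NP-hard, even for exponentially small running costs. This limits every discretization by a Markov decision problem whose coefficients can be computed in polynomial time.
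\end{abstract}

\tableofcontents

\section{Introduction}

The control of molecular systems and the simulation of rare events share a basic question: Can the cheapest way of forcing a high-dimensional diffusion into an unlikely state be found without waiting for the diffusion to get there by itself? For the equilibrium counterpart the answer is often yes. If the potential is convex, the Boltzmann weight of a convex set can be computed to small relative error in polynomial time \cite{LV}. For certain multimodal potentials, stratified sampling has a cost that is polynomial in the inverse temperature \cite{DTVW}.

For the dynamical question there is reason for hope when the cost is quadratic in the force (LQ-type), because a logarithmic transformation then makes the dynamic programming equation linear \cite{FS}. Banisch and Hartmann \cite{BH} used this to replace a metastable diffusion by a Markov decision problem whose states are the metastable sets, so that the number of states need not grow with the dimension. They bounded the $L^2$ error of the linear problem and observed that direct sampling of the value function performs badly. They left the sampling error of their own scheme open and suggested reducing it with rare event methods.

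Other approaches learn the force from simulations \cite{HS,Du}, and the effect of an imperfect force on the resulting estimators has been analysed \cite{HR,HJ}. Polynomial sample bounds for rare events are known for certain Markov chains whose states can be listed \cite{CW}. On the negative side, general control problems are intractable \cite{CT,BT}, and in an arbitrary nonconvex potential one can hide a low pass, as in the lower bounds of global optimization \cite{NY}. Such arguments do not apply to a landscape that is convex, or whose minima and saddles are all known. We are not aware of an earlier hardness result for these landscapes.

In this article we show that the control problem is hard for both kinds of landscape. For strongly convex potentials we determine how hard it is, up to an absolute constant.

\paragraph{A model problem}
We work throughout with the introductory example of \cite{BH}, in $d$ dimensions. Minimize
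\begin{equation}\label{cost}
J(u)=\bE\Big[f\tau+\frac14\int_0^\tau|u_t|^2dt\Big]
\end{equation}
over adapted controls, subject to
\begin{equation}\label{sde}
dX^u_t=(u_t-\nabla V(X^u_t))\,dt+\sqrt{2\eps}\,dB_t,\qquad X_0^u=x_0 .
\end{equation}
Here $f>0$ is constant and $\tau$ is the hitting time of a half-space $A$. Let $W=\inf J$. Direct sampling finds $W$ from about $e^{W/\eps}$ uncontrolled trajectories. Suppose first that
\begin{equation}\label{convex}
mI\le\nabla^2V\le MI,\qquad m>0,
\end{equation}
and put
\[
\kappa=\frac Mm,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad K=\frac1{1-q^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]
The number $K$ is the Kantorovich constant. Our results are as follows.

\begin{enumerate}
\item Up to terms of lower order in $W/\eps$, the value can be approximated within the factor $K$ in polynomial time, and computed from $e^{q^2W/\eps}$ trajectories (Theorem \ref{thm:upper}). The polynomial involves $\eps/f$, so this does not cover exponentially small running costs.
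\item For every $\kappa>1$, beating the factor $1+c(K-1)$ is NP-hard and requires $e^{cq^2W/\eps}$ evaluations of the potential (Theorem \ref{thm:lower}). The constant $c>0$ is absolute. Thus arbitrarily small departures from a quadratic potential already cause hardness.
\item For every $\delta>0$ and sufficiently large $\kappa$, one needs $e^{(1-\delta)W/\eps}$ evaluations (Theorem \ref{thm:direct}). Over all strongly convex potentials, no method that only queries the potential improves on the exponent of direct sampling.
\item If convexity fails in a single known coordinate, approximation within any constant factor is NP-hard (Theorem \ref{thm:double}). This holds for a start at the bottom of a well, with all critical points given, and for exponentially small $f$.
\end{enumerate}
Items 2--4 are worst-case statements at temperatures of order $1/d$. In item 4 the curvature bounds depend on the factor.

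\paragraph{Plan of the article}
Section \ref{sec:log} relates $W$ to probabilities at fixed times. Section \ref{sec:upper} constructs and analyses the estimator. Section \ref{sec:lower} contains the lower bounds and their consequences for Markov decision approximations. The longer proofs are in the appendices.

\subsection{Notation and standing assumptions}

\paragraph{Dynamics}
The state space is $\R^d$, whereas \cite{BH} uses a bounded domain. The potential is $C^2$ with bounded Hessian. We write $X=X^0$ for the uncontrolled process and $L=\eps\Delta-\nabla V\cdot\nabla$ for its generator. The target is $A=\{\bk ex\ge b\}$ with $|e|=1$ and $x_0\notin A$. For functions of time, $\|\cdot\|$ is the $L^2$ norm. The \emph{energy} of a control is $\|u\|^2/4$. We put
\[
\sigma=f/\eps,\qquad p(t)=\bP(X_t\in A),\qquad Q(a)=\bP(Z\ge a)\quad\text{for } Z\sim N(0,1).
\]

\paragraph{Problem size}
Under (\ref{convex}), let $x_{\min}$ be the minimum of $V$. In the upper bounds, ``polynomial'' means polynomial in
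\[
\Pi=d+\kappa+\frac{\bar W}{\eps}+\frac\sigma M+\frac M\sigma+\frac M\eps\big(|x_0-x_{\min}|^2+\operatorname{dist}(x_0,A)^2\big),
\]
where $\bar W>0$ is a level supplied with the problem.

\paragraph{Gap problems}
For $\rho>1$, the \emph{$\rho$-gap problem} is to decide whether $W\le\bar W$ or $W\ge\rho\bar W$, given that one of the two holds. Any estimate that locates $W$ within a factor smaller than $\rho$ solves it. In NP-hardness statements, $V$ is given by an explicit formula that can be evaluated in polynomial time. In query statements, an adaptive randomized algorithm may ask for $V$ and all its derivatives at points of its choice. It knows the remaining data and must be correct with probability $2/3$. A query bound in terms of $\bar W$ also applies to algorithms whose cost is stated in terms of $W$: stop them when they exceed the budget for $W\le\bar W$.

\section{Logarithmic transformation and fixed-time probabilities}\label{sec:log}

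The duality between control and path sampling \cite{FS,BH} gives
\begin{equation}\label{dual}
W=-\eps\log\phi,\qquad \phi=\bE\,e^{-\sigma\tau},
\end{equation}
where $\tau$ now refers to the uncontrolled process. We use the control problem only through this formula. We also need two consequences of It\^o's formula. If $\Psi\ge0$ is $C^2$ and $L\Psi\le C$ with $C\ge0$, then optional stopping and Fatou's lemma give
\begin{equation}\label{dynkin}
\bE\big[e^{-\sigma\tau}\Psi(X_\tau)\big]\le\Psi(x_0)+C/\sigma .
\end{equation}
If $\nabla^2V\ge-\Lambda I$ with $\Lambda\ge0$, the control $u$ is deterministic, and $\bar x$ solves (\ref{sde}) without noise, then
\begin{equation}\label{track}
\bE|X^u_t-\bar x_t|^2\le2\eps d\,t\,e^{2\Lambda t}.
\end{equation}

The first lemma replaces the hitting time by a grid of fixed times. Under (\ref{convex}), define
\begin{gather*}
R_0^2=|x_0-x_{\min}|^2+\frac4m\Big(\bar W+\eps d+\eps\log(2+2m/\sigma)\Big),\qquad
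t_1=\min\Big\{\frac1\sigma,\frac{\eps}{512M^2R_0^2}\Big\},\\
t_j=jt_1,\qquad j_*=\Big\lceil\frac{\bar W/\eps+2}{\sigma t_1}\Big\rceil,\qquad \ell=\log(44j_*).
\end{gather*}
Then $j_*$ is polynomial and $\ell=O(\log\Pi)$.

\begin{lemma}\label{lem:grid}
For every $t>0$ we have $W\le ft-\eps\log p(t)$. If (\ref{convex}) holds and $W\le\bar W$, then some $1\le j\le j_*$ satisfies
\[
ft_j-\eps\log p(t_j)\le W+\eps\ell .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:grid}.
\end{proof}

The second lemma turns a control that succeeds with constant probability into an upper bound on $W$.

\begin{lemma}\label{lem:open}
Suppose that a deterministic control of energy $I$ makes $X^u$ hit $A$ by time $T$ with probability at least $1/4$. Then $W\le fT+(\sqrt I+2\sqrt\eps)^2$.
\end{lemma}

\begin{proof}
Put $v=u/\sqrt{2\eps}$, so that $\|v\|^2/2=I/\eps$. By the Cameron--Martin formula,
\[
\bP(\tau\le T)=\bE\Big[e^{-\int v\,dB-\|v\|^2/2};\ X^u\text{ hits $A$ by time }T\Big].
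\]
The event $\int v\,dB>2\|v\|$ has probability less than $1/8$. Hence the right-hand side is at least $\frac18e^{-2\|v\|-\|v\|^2/2}$. Now use $\phi\ge e^{-\sigma T}\bP(\tau\le T)$.
\end{proof}

\section{Upper bounds: line sampling point of view}\label{sec:upper}

In this section we assume (\ref{convex}). Line sampling is a method from structural reliability \cite{KPS}: one Gaussian coordinate is integrated exactly and the others are sampled. Its quality depends on the coordinate chosen. We show that one choice, which depends on $V$ only through $m+M$, works for all potentials in the class. Contraction is known to give dimension-free concentration on path space \cite{DGW}. Here we need finer information, namely the direction in which the endpoint responds to the noise.

\subsection{A direction of monotonicity}

Fix $t>0$ and put $\bar m=(m+M)/2$. Define the exponential ramp
\[
k(s)=c_t\exp(-\bar m(t-s))\,e,\qquad 0\le s\le t,
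\]
with $c_t>0$ chosen so that $\|k\|=1$. The endpoint $X_t$ is a continuous function of the path $B$. Set
\[
\Gamma(B)=\frac{c_t\,(\bk e{X_t}-b)}{K\sqrt{2\eps}},
\]
so that $X_t\in A$ exactly when $\Gamma(B)\ge0$. We write $\int v$ for the path $s\mapsto\int_0^sv$.

\begin{lemma}\label{lem:cone}
For every continuous path $B$ and every $v\in L^2([0,t];\R^d)$,
\[
\big|\Gamma(B+{\textstyle\int}v)-\Gamma(B)-\bk vk\big|\le q\|v\| .
\]
\end{lemma}

\begin{proof}
Write the difference of the two solutions as $\sqrt{2\eps}\,\xi$. Then $\xi_0=0$ and $\dot\xi+H_s\xi=v$, where $H_s$ is an average of Hessians of $V$. In particular $H_s-\bar mI$ has operator norm at most $q\bar m$. Put $g=\dot\xi+\bar m\xi$. Then
\[
\|g\|^2=\|\dot\xi\|^2+\bar m^2\|\xi\|^2+\bar m|\xi_t|^2\ge\bar m^2\|\xi\|^2,
\]
and therefore $\|v-g\|\le q\|g\|$. Squaring and completing the square gives
\[
\|g-Kv\|\le qK\|v\| .
\]
By variation of constants, $\bk gk=c_t\bk e{\xi_t}$. Thus the increment of $\Gamma$ equals $\bk gk/K$, and the claim follows.
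\end{proof}

Decompose $B=B^\perp+Z\int k$, where $Z=\int k\,dB$ is standard normal and independent of $B^\perp$. Since $k$ is smooth, this decomposition is defined for every continuous path. By Lemma \ref{lem:cone}, the map $a\mapsto\Gamma(B^\perp+a\int k)$ differs from the identity by a $q$-Lipschitz function. It is therefore increasing and has a unique zero $F=F(B^\perp)$. We have $X_t\in A$ exactly when $Z\ge F$, so that
\begin{equation}\label{Y}
Y=Q(F)\qquad\text{satisfies}\qquad\bE Y=p(t).
\end{equation}
The iteration $a\leftarrow a-\Gamma(B^\perp+a\int k)$ is a $q$-contraction with fixed point $F$. Each step is one trajectory of (\ref{sde}), with the same noise and a force proportional to $k$.

Call a continuous functional $G$ \emph{$\gamma$-Lipschitz} if $|G(B+\int v)-G(B)|\le\gamma\|v\|$ for all $B$ and $v$. Its Malliavin derivative then satisfies $\|\mathcal DG\|\le\gamma$ \cite{ES}. It obeys the logarithmic Sobolev inequality \cite{Gross} and the resulting concentration bound:
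\begin{equation}\label{lsi}
\bE\Big[G^2\log\frac{G^2}{\bE G^2}\Big]\le2\,\bE\|\mathcal DG\|^2,\qquad
\bP(G>\bE G+s)\le e^{-s^2/2\gamma^2}.
\end{equation}
The next proof uses Herbst's argument, in the form that is familiar for squares of Lipschitz functions \cite{AMS}.

\begin{lemma}\label{lem:mom}
The functional $F$ is $\sqrt{K-1}$-Lipschitz, $F-Z$ is $\sqrt K$-Lipschitz, and $\sqrt{-\log Y}$ is $\sqrt{K/2}$-Lipschitz. With $p=p(t)$,
\begin{equation}\label{mom}
\log\frac1p\le\bE\log\frac1Y\le K\log\frac1p,\qquad
\log\bE\Big(\frac Yp\Big)^r\le r(r-1)q^2\log\frac1p\quad(r\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Shifting $B$ by $\int v$ shifts $B^\perp$ by $\int v^\perp$, where $v^\perp=v-\bk vkk$. By Lemma \ref{lem:cone}, the resulting change $a$ of $F$ satisfies $|a|\le q(a^2+\|v^\perp\|^2)^{1/2}$. This means $|a|\le\sqrt{K-1}\,\|v^\perp\|$. Since $Z$ changes by $\bk vk$, the first two Lipschitz bounds follow.

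Jensen's inequality gives $\exp(\lambda\bE[Z\mid Z\ge a])\le e^{\lambda^2/2}/Q(a)$. Optimizing over $\lambda$ yields
\[
-Q'(a)/Q(a)=\bE[Z\mid Z\ge a]\le\sqrt{-2\log Q(a)} .
\]
This proves the third Lipschitz bound and shows that $\|\mathcal D\log Y\|^2\le-2(K-1)\log Y$.

Put $H(r)=\log\bE Y^r$ for $r>0$. Applying (\ref{lsi}) to $Y^{r/2}$ gives
\[
rH'(r)-H(r)\le-r^2(K-1)H'(r).
\]
Hence $(r^{-1}+K-1)H(r)$ is nonincreasing. It tends to $\bE\log Y$ as $r\to0$ and equals $K\log p$ at $r=1$. Together with Jensen's inequality, this proves the first part of (\ref{mom}). For $r\ge1$ it gives
\[
H(r)-r\log p\le\frac{r(r-1)(K-1)}{1+r(K-1)}\log\frac1p .
\]
The denominator is at least $K$, and $(K-1)/K=q^2$.
\end{proof}

\subsection{Approximation error and sampling error}

For each $j\le j_*$, let $\bar Y_j$ be the mean of $N$ independent copies of (\ref{Y}) at time $t_j$. Our estimator is
\[
\hat W_N=\min_{1\le j\le j_*}\big(ft_j-\eps\log\bar Y_j\big).
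\]

\begin{theorem}\label{thm:upper}
Let $V$ satisfy (\ref{convex}), let $f>0$ be constant and let $A$ be a half-space. Put $S=W/\eps+\ell$. In every dimension and at every temperature, each of the following bounds holds with probability at least $9/10$.
\begin{enumerate}
\item[(a)] $\hat W_N\ge W-\eps\ell$, for any choice of $N$ and $\bar W$.
\item[(b)] $\hat W_1\le K\eps(\sqrt S+2)^2$, provided that $W\le\bar W$.
\item[(c)] $\hat W_N\le W+2\eps\ell$, provided that $W\le\bar W$ and $\log N\ge q^2S+7\sqrt S$.
\end{enumerate}
Moreover, if $W\le\bar W$ and $0<\eta<1$, there are a grid time $t$ and a deterministic multiple $u$ of the ramp $k$ such that
\[
\bP(X^u_t\in A)\ge1-\eta,\qquad ft+\tfrac14\|u\|^2\le K\eps\big(\sqrt S+\sqrt{\log(1/\eta)}\big)^2 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:grid}, $\bE\sum_je^{-\sigma t_j}\bar Y_j\le j_*\phi$. Markov's inequality gives (a). For the other claims, fix the time $t=t_j$ provided by that lemma. Then $p=p(t)$ satisfies $\sigma t+\log(1/p)\le S$.

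By Lemma \ref{lem:mom} and (\ref{lsi}), with probability at least $1-e^{-4}$,
\[
\sqrt{-\log Y}\le\sqrt{K\log(1/p)}+2\sqrt K .
\]
On this event $(\sigma t-\log Y)^{1/2}\le\sqrt{KS}+2\sqrt K$, which is (b).

For (c), put $\delta=S^{-1/2}\le1$ and $r=1+\delta$. Independent centred variables satisfy $\bE|\sum\xi_i|^r\le2\sum\bE|\xi_i|^r$ for $1\le r\le2$ \cite{BE}. Combining this with $\bE|Y-p|^r\le2^r\bE Y^r$ and (\ref{mom}), we get
\[
\bP(\bar Y_j<p/2)\le32N^{-\delta}\,\bE(Y/p)^r\le32\exp\big(\delta(rq^2S-\log N)\big)\le32e^{-6}<\tfrac1{10}.
\]
Outside this event, $\hat W_N\le\eps S+\eps\log2$.

Finally, let $u=\sqrt{2\eps}\,ak$ with $a=(\bE F)_++\sqrt{2K\log(1/\eta)}$. Then $X^u_t\in A$ exactly when $F-Z\le a$. By (\ref{lsi}) this has probability at least $1-\eta$. The energy of $u$ is $\eps a^2/2$. Since $-\log Q(s)\ge s_+^2/2$, Jensen's inequality and (\ref{mom}) give $(\bE F)_+^2/2\le K\log(1/p)$. The last claim follows as in (b).
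\end{proof}

If $W/\eps\gg\log\Pi$, then (a) and (b) give the factor $K(1+o(1))$, while (a) and (c) give the exponent $q^2+o(1)$. Because (a) holds for every $\bar W$, a suitable level can be found by doubling.

\begin{remark}[Time stepping]
Each copy of $Y$ can be computed from a number of gradient evaluations that is polynomial in $\Pi$ and $\log N$. To see this, choose units with $M=\eps=1$ and let $x_{\min}=0$. With probability $0.99$, all $Nj_*$ Brownian paths have a $1/3$-H\"older norm bounded by such a polynomial. If $\beta$ denotes the noise plus the integrated force, convexity gives $\frac d{ds}|X_s-\beta_s|\le|\beta_s|$. Hence the trajectories, their H\"older norms, and $|F|\le|\Gamma(B^\perp)|/(1-q)$ are polynomially bounded.

For a step $h\le1$, the map $x\mapsto x-h\nabla V(x)$ is nonexpansive. The error of the Euler scheme at time $t$ is therefore at most $t$ times the modulus of continuity of the trajectory at scale $h$. A polynomially small step and polynomially many iterations thus determine $\hat W_N$ within $\eps$.
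\end{remark}

\section{Lower bounds: hidden directions}\label{sec:lower}

A convex potential cannot hide a region of low energy. It can, however, hide a region in which the force points in a useful direction. We use coordinates $x=(z,y,w)\in\R\times\R^n\times\R$ with $n=d-2$. The descent of $z$ supplies energy, the controller has to increase $w$, and the direction of $y$ decides whether the two are coupled.

\subsection{Markers}

A \emph{marker with bound $D\ge1$} is a smooth function $\Phi\colon\R^n\setminus\{0\}\to[0,1]$ that depends only on $y/|y|$ and whose gradient and Hessian have norm at most $D$ on the unit sphere. It is \emph{empty} if $\Phi\equiv0$. It is \emph{active} if $\Phi(\omega)=1$ for some unit vector $\omega$. Let $\pi_n(s)$ be the uniform measure of the spherical cap $\{\omega:\omega_1\ge s\}$. For fixed $0<s<1$,
\begin{equation}\label{cap}
\pi_n(s)=(1-s^2)^{n/2+o(n)} .
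\end{equation}
The following lemma combines the PCP theorem with the classical hidden-cap argument, cf.\ \cite{NY}. All cut-off functions below are smooth, independent of $n$, and chosen to be computable in polynomial time.

\begin{lemma}\label{lem:marker}
\begin{enumerate}
\item[(a)] For an absolute constant $D$, it is NP-hard to distinguish empty from active markers with bound $D$.
\item[(b)] Let $0<s<1/2$, and let $\chi\colon\R\to[0,1]$ be a cut-off that vanishes below $s$ and equals $1$ above $1/2$. For a unit vector $\theta$, put $\Phi_\theta(y)=\chi(\bk\theta y/|y|)$. These markers have a bound $D(s)$ independent of $n$. Distinguishing them from the empty marker takes at least $1/(3\pi_n(s))$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider 3CNF formulas in $n$ variables in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses \cite[Sec.~2.1]{Feige}.

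Fix a cut-off $\chi_1$ with values in $[0,1]$ that vanishes below $-1$ and equals $1$ above $1$. Set the variables independently, making variable $i$ true with probability $\chi_1(\sqrt n\,y_i)$. Let $G(y)$ be the expected fraction of violated clauses. This is an average of $5n/3$ products of three factors. Each first derivative of $G$ is $O(n^{-1/2})$. Each row of its Hessian has at most eleven nonzero entries, all $O(1)$. So the gradient and the Hessian have norm $O(1)$.

For a satisfiable formula, $G$ vanishes at a point of $\{\pm n^{-1/2}\}^n$. In the other case $G\ge\gamma_0$ everywhere. Take $\Phi(y)=\chi_2(G(y/|y|))$, where $\chi_2$ has values in $[0,1]$, satisfies $\chi_2(0)=1$, and vanishes on $[\gamma_0,\infty)$.

(b) Fix the random choices of an algorithm with $N$ queries and run it on the empty marker. For uniform $\theta$, some query lies in the support of $\Phi_\theta$ with probability at most $N\pi_n(s)$. If none does, the run on $\Phi_\theta$ is identical. The two acceptance probabilities must differ by at least $1/3$.
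\end{proof}

In every potential below, the marker enters through a term that vanishes near $y=0$. A query to $V$ can therefore be answered with at most one query to $\Phi$.

\subsection{Strongly convex potentials}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $\kappa>1$ there are constants $f,\bar W,\eps_*>0$ such that, at temperature $\eps=\eps_*/d$, the $\rho$-gap problem with
\[
\rho=1+c(K-1)
\]
is NP-hard for half-space targets and smooth strongly convex potentials of condition number at most $\kappa$. For large $d$, it requires at least $\exp(cq^2\bar W/\eps)$ queries.

If $x_0$ is required to be the minimum of $V$, then NP-hardness and a query bound exponential in $d$ still hold, for some $\rho(\kappa)>1$.
\end{theorem}

\begin{proof}
Appendix \ref{app:small} treats $1<\kappa\le2$ and the start at the minimum. Appendix \ref{app:large} treats $\kappa\ge\kappa_0$, where $\kappa_0$ is absolute. For $2<\kappa<\kappa_0$, use the instances with $\kappa=2$ and decrease $c$.
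\end{proof}

For fixed $\kappa$, these instances have $\Pi=O(d)$ and $\bar W/\eps$ of order $d$. They lie in the regime where the error terms of Theorem \ref{thm:upper} are negligible. So the two theorems determine both the excess $\rho-1$ and the sampling exponent up to the factor $c$.

For large $\kappa$ the exponent can be determined more precisely.

\begin{theorem}\label{thm:direct}
For all $0<\delta<1$ and $\rho>1$ there is a $\kappa$ with the following property. For all large $d$ there are $f=\eps$ of order $1/d$ and a level $\bar W$ with
\[
\bar W/\eps=\big(\tfrac12\log\tfrac43+o(1)\big)d,
\]
such that the $\rho$-gap problem requires at least $\exp((1-\delta)\bar W/\eps)$ queries. Here the target is a half-space and the potentials are smooth and strongly convex with condition number at most $\kappa$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:rest}.
\end{proof}

\subsection{Double wells and Markov decision problems}

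The discretization of \cite{BH} is designed for metastable systems. With a committor basis, it is guaranteed to give a Markov decision problem when the running cost is small enough. One might expect that a weak control only has to follow the minimum energy paths between the wells. The next theorem shows otherwise. After crossing a saddle, a small force can divert the descending trajectory, so that the released energy carries it to the target.

\begin{theorem}\label{thm:double}
Let $\rho>1$ and $0<\alpha<1/2$. There are constants $\bar W,\eps_*,f_*>0$ and, in each dimension, a family of smooth potentials with the following properties.
\begin{enumerate}
\item[(i)] Each potential has bounded Hessian and is strongly convex in $(y,w)$, with bounds that depend only on $\rho$ and $\alpha$.
\item[(ii)] Each has exactly three critical points: two minima and one saddle. They are nondegenerate and lie on the $z$-axis.
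\item[(iii)] All members coincide near the plane $\{y=0\}$. This plane is invariant under the gradient flow, and on it the potential is a function of $z$ plus $w^2/2$.
\item[(iv)] Let $x_0$ be the upper minimum, $A=\{w\ge1\}$, $\eps=\eps_*/d$, and $e^{-\alpha/\eps}\le f\le f_*$. Then the $\rho$-gap problem for the family is NP-hard and requires $e^{\Omega(d)}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:rest}.
\end{proof}

By (iii), the members share their minima, their saddle, the Hessians there, and the minimum energy paths. Rates of Eyring--Kramers type therefore cannot tell them apart. The barrier in the $w$-direction is $1/2$, so the range of $f$ extends almost down to the Arrhenius rate $e^{-1/(2\eps)}$.

\begin{remark}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no Markov decision problem that can be set up and solved in randomized polynomial time approximates $W$ within a factor smaller than $\rho$ on this family. If a model with few states is accurate here, then its coefficients cannot be computed efficiently to the accuracy needed, whatever sampling method is used. This does not conflict with the $L^2$ estimate of \cite{BH}. That estimate concerns the absolute error in $\phi$, whereas the two cases are separated at the exponentially small level $e^{-\bar W/\eps}$.
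\end{remark}

\section{Conclusions}

The logarithmic transformation makes the control problem linear, but it does not make it as easy as equilibrium sampling. For constant running costs, half-space targets and strongly convex potentials, the condition number governs the difference. A force of fixed direction and exponentially growing strength reaches the target with high probability at about $K$ times the optimal cost. In the worst case, improving the excess $K-1$ by more than a constant factor is NP-hard. In a double well, knowing the critical points and the paths between them guarantees no constant factor.

The hard potentials are constructed for the purpose, and we make no claim about typical molecular force fields. They show that a polynomial guarantee for arbitrarily accurate values needs an assumption beyond convexity or a small number of wells. The constant $c$ is not optimized. The exact thresholds at fixed $\kappa$ remain open, as do upper bounds for general targets.

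\appendix

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}

The first claim follows from $\phi\ge e^{-\sigma t}p(t)$. For the second, let $x_{\min}=0$ and $\Psi=e^s$ with $s=m|x|^2/4\eps$. Since $\bk x{\nabla V}\ge m|x|^2$,
\[
L\Psi\le m(d/2-s)e^s\le me^{d/2}.
\]
By (\ref{dynkin}) and the definition of $R_0$,
\[
\bE\big[e^{-\sigma\tau};|X_\tau|>R_0\big]\le\tfrac12e^{-\bar W/\eps}\le\phi/2 .
\]
On $\{\tau>t_{j_*}\}$ we have $e^{-\sigma\tau}\le e^{-2}\phi\le\phi/4$. Consequently
\begin{equation}\label{good}
\bE\big[e^{-\sigma\tau};\ |X_\tau|\le R_0,\ \tau\le t_{j_*}\big]\ge\phi/4 .
\end{equation}

Now start the process at $x\in\partial A$ with $|x|\le R_0$. We have $\frac d{ds}\bE|X_s|^2\le-2m\bE|X_s|^2+2\eps d$, so $\bE|X_s|^2\le R_0^2$ for all $s$. Hence $\int_0^s|\nabla V(X)|$ exceeds $8sMR_0$ with probability at most $1/8$. For $s\le t_1$ we have $8sMR_0\le\frac14\sqrt{2\eps s}$, and thus
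\[
\bP_x(X_s\in A)\ge Q(1/4)-1/8\ge1/4 .
\]
Apply this at the first grid time at or after $\tau$. The strong Markov property, (\ref{good}) and $\sigma t_1\le1$ give
\[
\sum_{j\le j_*}e^{-\sigma t_j}p(t_j)\ge\frac{\phi}{16\exp(1)}\ge\frac\phi{44}.
\]
The largest term gives the required $j$. \qed

\section{Nearly quadratic potentials}\label{app:small}

Let $1<\kappa\le2$. Fix an absolute bound $D$ that covers both parts of Lemma \ref{lem:marker}, with $s=1/4$ in part (b). Take $f=1$, $x_0=(1,0,0)$ and $A=\{w\ge1\}$. The idea is to place a narrow ramp along the optimal path, visible only when $y$ points in a marked direction. Using the ramp gains an amount linear in its width, while moving $y$ costs an amount quadratic in the width.

\paragraph{Step 1: the quadratic problem}
Let $V_0=|x|^2/2$. Let $I(t)$ be the least energy that brings the noise-free system into $A$ at time $t$. Since $X_t$ is Gaussian, $p(t)\le e^{-I(t)/\eps}$. Put $I_0=\min_t(t+I(t))$. Lemma \ref{lem:grid}, applied at the level $I_0$, gives
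\begin{equation}\label{no1}
W\ge I_0-o(1)\qquad(\eps=\eps_*/d,\ d\to\infty).
\end{equation}
Explicitly, $I(t)=1/(2-2e^{-2t})$. The minimum is attained at the time $T_0<1$ with $2\sinh T_0=1$, and the optimal path and force are
\[
\bar z_t=e^{-t},\qquad\bar w_t=2\sinh t,\qquad\bar u_t=(0,0,2e^t).
\]
The path lies on the graph $w=G(z)$, where $G(z)=1/z-z$.

\paragraph{Step 2: the perturbation}
Let $a\ge0$ be a nonzero bump function supported in $\bar z((T_0/2,T_0))$. Let $\chi$ be a bump function supported in $(1/2,2)$ with $\chi(1)=1$. For $0<\gamma,\lambda\le1$, put $V=V_0+h$, where
\[
h=-\gamma\lambda^2\,a(z)\,\chi(|y|/\lambda)\,\Phi(y)\,\sin\frac{w-G(z)}\lambda .
\]
Each differentiation costs a factor $O(1/\lambda)$. Hence $\nabla^2h$ has norm at most $C_1\gamma$, with $C_1\ge1$ absolute. Take $\gamma=q/C_1$. Then the eigenvalues of $\nabla^2V$ lie in $[1-q,1+q]$, so the condition number is at most $\kappa$. If $\Phi$ is empty, (\ref{no1}) applies.

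\paragraph{Step 3: a cheaper path}
Suppose that $\Phi(\omega)=1$. Let $T=T_0+\delta$ with $0<\delta\le1$, and consider
\[
x_t=\big(\bar z_t,\ \lambda\min\{1,2t/T_0\}\,\omega,\ \bar w_t\big),\qquad 0\le t\le T .
\]
The sine vanishes along this path, so $\nabla h(x_t)=-\gamma\lambda\,a(\bar z_t)\,\nabla(w-G(z))$. The control $u=\dot x+\nabla V(x)$ that produces the path has a $y$-component of size $O(\lambda)$. Therefore
\begin{equation}\label{gain}
\tfrac14|u_t|^2=\tfrac14|\bar u_t|^2-\tfrac12\gamma\lambda\,a(\bar z_t)\,\bk{\bar u_t}{\nabla(w-G(z))}+O(\lambda^2).
\end{equation}
The scalar product equals $2e^t>0$. Integration gives absolute constants $0<c_2\le1\le C_2$ such that
\[
T+\tfrac14\|u\|^2\le I_0-c_2\gamma\lambda+C_2\lambda^2+C_2\delta .
\]
Choose $\lambda=c_2\gamma/(2C_2)$, $g=c_2^2\gamma^2/(4C_2)$ and $\delta=g/(2C_2)$. The right-hand side becomes $I_0-g/2$. Both $g$ and $\delta$ are absolute multiples of $q^2$, and $\bar w_T\ge1+2\delta$.

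\paragraph{Step 4: noise}
Let $\xi=X^u-x$. Its last component solves
\[
d\xi^w=-\xi^wdt-\big(\partial_wh(X^u)-\partial_wh(x)\big)dt+\sqrt{2\eps}\,dB^w .
\]
The Hessian of $h$ has norm at most $q$, and $T\le2$. By (\ref{track}) with $\Lambda=0$,
\[
\bE|\xi_T^w|\le2q\sqrt{\eps d}+\sqrt\eps .
\]
Take $\eps_*=(\delta/4q)^2$, which is an absolute multiple of $q^2$. For large $d$ the bound is at most $\delta$, so $X^u_T\in A$ with probability at least $1/2$. Lemma \ref{lem:open} gives $W\le I_0-g/2+o(1)$.

Set $\bar W=I_0-g/3$. For large $d$, active markers give $W\le\bar W$, and the empty marker gives $W\ge\bar W+g/6$. Since $K-1\le\frac98q^2$, the gap is at least $1+c(K-1)$. Lemma \ref{lem:marker} and (\ref{cap}) give NP-hardness and $e^{\Omega(d)}$ queries, with an absolute constant in the exponent. Finally, $d=\eps_*/\eps$ is at least an absolute multiple of $q^2\bar W/\eps$.

\paragraph{Step 5: starting at the minimum}
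For any $\kappa>1$, take instead
\[
V_0=\tfrac12(z^2+|y|^2+\mu w^2),\qquad\mu=\sqrt\kappa,\qquad x_0=0,\qquad A=\{z+w\ge1\}.
\]
Again $t+I(t)$ has a minimizer $T_0>0$, and (\ref{no1}) holds. For some $c_z,c_w>0$, the optimal force and path are
\[
\bar u_t=(c_ze^t,0,c_we^{\mu t}),\qquad\bar z_t=c_z\sinh t,\qquad\bar w_t=\frac{c_w}\mu\sinh\mu t .
\]
The path is a smooth graph $w=G(z)$, it crosses $\partial A$ transversally, and
\[
\bk{\bar u_t}{\nabla(w-G(z))}=\dot{\bar w}_t\,(\tanh\mu t-\tanh t)>0\qquad(t>0).
\]
Define $h$ as in Step 2, with $\gamma$ so small that the condition number is at most $\kappa$. Since $h$ vanishes near $0$, the minimum of $V$ is still $x_0$. Formula (\ref{gain}) again yields a path that ends in the interior of $A$ and costs less than $I_0$. Both margins depend only on $\kappa$. For small $\eps_*$, estimate (\ref{track}) and Lemmas \ref{lem:open} and \ref{lem:marker} complete the proof. \qed

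\section{Large condition numbers}\label{app:large}

Here the particle first slides down a long channel, in which $y$ is soft and cheap to move. It then enters a stiff bowl. There the displacement of $y$ can switch on a force on $w$ without destroying convexity. Let $\Phi$ be a marker with an arbitrary bound $D$. The letter $C$ denotes absolute constants.

\paragraph{The channel and the bowl}
Let $\nu\ge0$ be smooth and convex, with $\nu(z)=-z$ for $z\le-1$ and $\nu(z)=0$ for $z\ge1$. Let $\psi(0)=0$ and $\psi'(s)=s\chi(s)$, where $\chi$ is a nondecreasing cut-off that vanishes below $1$ and equals $1$ above $2$. Put
\[
U(z,y)=\psi\Big(\sqrt{\nu(z)^2+|y|^2}\Big)+5z .
\]
This function is smooth and convex. The radial function $\psi(|\cdot|)$ has bounded Hessian, and $\nu'$ and $\nu\nu''$ are bounded. Hence $\nabla^2U\le CI$ in every dimension. Moreover,
\[
U=5z\ \text{ on }\{z\ge1,\ |y|\le1\},\qquad
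U=\tfrac12\big((z+5)^2+|y|^2\big)+\text{const}\ \text{ on }\{z\le-2\}.
\]

Let $\bar\zeta_t$ be the gradient flow of $U$ started at $(2,\omega/2)$, where $|\omega|=1$. Its equations are $\dot z=-5-\chi\nu\nu'$ and $\dot y=-\chi y$. Thus $\dot z\le-2$ while $z\ge-3$, and $\dot z=-(z+5)$ afterwards. The direction of $y$ stays equal to $\omega$. It follows that, for $3\le t\le4$,
\[
(z,|y|)\in[-5,-3]\times[e^{-4}/2,\,1/2].
\]
Choose a cut-off $a$ with values in $[0,1]$ that equals $1$ on this rectangle and has compact support in $(-\infty,-2)\times(0,\infty)$. Put $\Theta(z,y)=a(z,|y|)\Phi(y)$. Its gradient and Hessian have norm at most $CD$.

\paragraph{The potential}
Fix a bounded smooth function $\beta$ with $0\le\beta'\le12$, $|\beta''|\le1/4$, and $\beta'=12$ on $[-2,1]$. Let $R=C_0D$, where $C_0\ge16$ is a large absolute constant, and let $0<m\le1/R$. With $\zeta=(z,y)/R$, define
\begin{equation}\label{catapult}
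V=R^2U(\zeta)+\frac m2(z^2+|y|^2)+\frac12w^2-\Theta(\zeta)\beta(w).
\end{equation}
The Hessian of the last term has norm at most $CD/R+1/4\le1/2$. It is supported in $\{z<-2R\}$, where the other terms together have Hessian at least $I$. Hence
\[
mI\le\nabla^2V\le M_0I
\]
with $M_0$ absolute. The target is $A=\{w\ge1\}$, and all starting points will have $w=0$.

If $\Phi$ is empty, then $w$ is an autonomous Ornstein--Uhlenbeck process. For $0<\vartheta<1$, the function $\Psi=e^{\vartheta w^2/2\eps}$ satisfies
\[
L\Psi=\vartheta\big(1-(1-\vartheta)w^2/\eps\big)\Psi\le C_\vartheta ,
\]
where $C_\vartheta$ depends only on $\vartheta$. By (\ref{dynkin}),
\begin{equation}\label{no2}
W\ge\frac\vartheta2-\eps\log\Big(1+\frac{C_\vartheta\eps}f\Big).
\end{equation}
In particular $W\ge1/3$ when $f\ge\eps$ and $\eps$ is small.

\begin{lemma}\label{lem:throw}
Let $\Phi(\omega)=1$ and $\eps d\le1/64$. From every point within distance $1$ of $x_\omega=(2R,R\omega/2,0)$, the uncontrolled process satisfies the following with probability at least $1/2$: it hits $A$ by time $4$ and stays in $\{z\le3R\}$ until then.
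\end{lemma}

\begin{proof}
By Doob's inequality, $\sup_{t\le4}\sqrt{2\eps}|B_t|\le1/2$ with probability at least $1-32\eps d\ge1/2$. We work on this event. The rescaled coordinates solve
\[
d\zeta=-\big(\nabla U(\zeta)+m\zeta-R^{-2}\beta(w)\nabla\Theta(\zeta)\big)dt+R^{-1}\sqrt{2\eps}\,dB^{(z,y)} .
\]
Gronwall's inequality gives
\[
\sup_{t\le4}|\zeta_t-\bar\zeta_t|\le C(1/R+m+D/R^2)\le C/R .
\]
Since $\Theta(\bar\zeta_t)=1$ on $[3,4]$, a sufficiently large $C_0$ ensures that $\Theta(\zeta_t)\ge1/2$ there, and that $z\le3R$ throughout. Next,
\[
w_t=e^{-t}w_0+\sqrt{2\eps}\int_0^te^{-(t-s)}dB^w_s+\int_0^te^{-(t-s)}\Theta(\zeta_s)\beta'(w_s)\,ds .
\]
The first term is at least $-1$, and so is the second, by integration by parts. The third is nonnegative. If $A$ were not hit by time $4$, then $w$ would stay in $[-2,1]$, where $\beta'=12$. This would give $w_4\ge-2+6(1-e^{-1})>1$, a contradiction.
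\end{proof}

\paragraph{Steering in the channel}
In the channel $\{z\ge R,\ |y|\le R\}$ the gradient is linear:
\begin{equation}\label{linear}
\nabla V=(5R+mz,\ my,\ w).
\end{equation}
Put $T=1/m$. Let $x_0=(z_0,0,0)$, where $z_0$ is chosen so that the solution of $\dot z=-5R-mz$ reaches $2R$ at time $T$. Note that $z_0>3R$.

Suppose that $\Phi(\omega)=1$. Let $z$ follow this solution, and take $y_t=mtR\omega/2$ and $w_t=0$. This path stays in the channel and ends at $x_\omega$. Its control has norm at most $mR$, and hence energy at most $mR^2/4$.

Take $\eps_*=m/4$ and $f=m^2$. By (\ref{track}), $X^u_T$ is within distance $1$ of $x_\omega$ with probability at least $1/2$. Switch the control off at time $T$. By Lemma \ref{lem:throw}, the target is hit by time $T+4$ with probability at least $1/4$. For large $d$, Lemma \ref{lem:open} gives
\[
W\le m+4m^2+mR^2/4+o(1)\le mR^2=:\bar W .
\]

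Now take $D$ as in Appendix \ref{app:small}, so that $R$ is absolute. Let $\kappa\ge\kappa_0:=6M_0R^2$ and $m=M_0/\kappa$. The empty marker gives $W\ge1/3$, so the gap is at least
\[
\frac1{3mR^2}=\frac{2\kappa}{\kappa_0}\ge1+\frac{K-1}{\kappa_0}.
\]
Also $d=\bar W/(4R^2\eps)$. Lemma \ref{lem:marker} and (\ref{cap}) prove Theorem \ref{thm:lower} for $\kappa\ge\kappa_0$. \qed

\section{Proofs of Theorems \ref{thm:direct} and \ref{thm:double}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
We let the noise choose the direction of $y$. Fix $0<s<1/2$ such that
\[
\frac{\log(1-s^2)}{\log(3/4)}>1-\delta .
\]
Use the potentials (\ref{catapult}) with the markers $\Phi_\theta$ and $R=C_0D(s)$. Choose $m$ with $mR^2\le\min\{1/64,\,1/(3\rho)\}$, and put $\kappa=M_0/m$. Keep $x_0$ and $T=1/m$ as above, and set
\[
f=\eps=\frac{mR^2}{4(1-e^{-2})\,n}.
\]
Then $\eps d\le1/64$ for large $d$.

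Consider the uncontrolled process with the linear gradient (\ref{linear}) on all of $\R^d$. As $n\to\infty$, its coordinates $z$ and $w$ converge to the noise-free ones, uniformly on $[0,T]$ in probability. Furthermore,
\[
d|y|^2=(2\eps n-2m|y|^2)\,dt+2\sqrt{2\eps}\,\bk y{dB^y},
\]
and the martingale term has variance $O(\eps)$. So, in the same sense,
\[
|y_t|^2\longrightarrow\frac{R^2}4\cdot\frac{1-e^{-2mt}}{1-e^{-2}}.
\]
Let $E$ be the event that this process stays in the channel up to time $T$ and ends within distance $1$ of $x_\omega$, where $\omega=y_T/|y_T|$. Then $\bP(E)\ge1/2$ for large $n$. On $E$ the linear process agrees with $X$ up to time $T$.

The law of the linear process and the event $E$ are invariant under rotations of $y$. Given $E$, the direction $\omega$ is therefore uniform, and $\Phi_\theta(\omega)=1$ with probability at least $\pi_n(1/2)$. By Lemma \ref{lem:throw} and $\sigma=1$,
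\[
\phi\ge\tfrac14\,\pi_n(1/2)\,e^{-(T+4)}=:e^{-\bar W/\eps}
\]
for every $\theta$. By (\ref{cap}), $\bar W/\eps=(\frac12\log\frac43+o(1))d$. In particular $\bar W\le mR^2$ for large $d$. The empty marker gives $W\ge1/3\ge\rho\bar W$. By Lemma \ref{lem:marker}(b), (\ref{cap}) and the choice of $s$, the number of queries is at least
\[
\frac1{3\pi_n(s)}\ge e^{(1-\delta)\bar W/\eps}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:double}]
We add a well at the top of the channel. Put $\eta=(1/2-\alpha)/(8\rho)$ and $\bar W=4\eta$. Use (\ref{catapult}) with the absolute bound $D$ of Appendix \ref{app:small} and with $mR^2\le\eta$. For $z\ge z_0$, this potential equals
\[
v(z)+R^2\psi(|y|/R)+\frac m2|y|^2+\frac12w^2,\qquad v(z)=5Rz+\frac m2z^2 .
\]
Modify $v$ smoothly on a compact subset of $(z_0,\infty)$, so that it has exactly two critical points in $[z_0,\infty)$. These are a nondegenerate maximum $z_s$ and a nondegenerate minimum $z_1>z_s$, with $v(z_s)-v(z_1)=\eta$ and $v(z_1)>v(z_0)$. The modification does not depend on $d$ or $\Phi$.

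Property (i) holds because we have added only a function of $z$. In $\{z\ge z_0\}$ the critical points are $(z_s,0,0)$ and $(z_1,0,0)$. Elsewhere the potential equals the strongly convex function (\ref{catapult}), whose only critical point is $(-5R/(1+m),0,0)$. This proves (ii). Property (iii) holds because $\Theta$ vanishes near $\{y=0\}$ and the other terms are even in $y$.

For (iv), start at $(z_1,0,0)$. Suppose first that $\Phi$ is empty. Then $w$ is still autonomous, so (\ref{no2}) holds. For $\vartheta$ close to $1$, $f\ge e^{-\alpha/\eps}$ and large $d$,
\[
W\ge\vartheta/2-\alpha-o(1)\ge\tfrac12(1/2-\alpha)=\rho\bar W .
\]

Now suppose that $\Phi(\omega)=1$. Move along the $z$-axis from $z_1$ to $z_0$. Follow $\dot z=v'(z)$ uphill and $\dot z=-v'(z)$ downhill, and cross small neighbourhoods of the two critical points linearly in unit time. The uphill part has energy $\int v'(z)^2dt\le\eta$. The downhill part is free, and the two crossings can be made to cost at most $\eta$ together.

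Append the channel path of Appendix \ref{app:large}. The result is a path to $x_\omega$ with energy at most $3\eta$ and a duration $T'$ that does not depend on $d$. The Hessian is bounded below uniformly in $d$. Hence, by (\ref{track}), a sufficiently small $\eps_*\le1/64$ makes $X^u_{T'}$ lie within distance $1$ of $x_\omega$ with probability at least $1/2$. Lemma \ref{lem:throw} still applies, because the potential is unchanged in $\{z\le z_0\}$ and $z_0>3R$. Put $f_*=\eta/(2T'+8)$. For $f\le f_*$ and large $d$, Lemma \ref{lem:open} gives
\[
W\le f(T'+4)+(\sqrt{3\eta}+2\sqrt\eps)^2\le4\eta=\bar W .
\]
Lemma \ref{lem:marker} and (\ref{cap}) complete the proof.
\end{proof}

\end{document}
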